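\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,tabularx,etoolbox,hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\K}{\mathsf K}
\newcommand{\eps}{\varepsilon}
\newcommand{\vhat}{\widehat v}
\numberwithin{equation}{section}
\AtEndEnvironment{proof}{\qed}
\begin{document}
\title{Multiple-Choice Secretary Problem with Compressed Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We ask how much of its predictions an algorithm for the multiple-choice secretary problem must remember. The algorithm selects at most $k$ of $n\ge16k$ randomly ordered candidates and must be optimal when the predictions are exact. Before the first arrival, it replaces the predictions by their $k$th largest value, assumed to exceed the next one, and a short summary. With a free random seed independent of the input, we prove that worst-case loss $\delta$ requires and is attained by $\Theta(\delta^{-1}\log(n/k))$ bits, for $13/\sqrt k\le\delta\le1/2$. For $n\ge k^2$ and word-sized values, the optimal loss $O(1/\sqrt k)$ therefore takes $\Theta(\sqrt k)$ words of memory, whereas $O(\log k)$ words suffice without the consistency requirement. Randomness is essential. For $n\ge k^2$ and $k\to\infty$, a deterministic summary with worst-case ratio $\rho$ needs a $\rho-o(1)$ fraction of the bits that describe the entire predicted top-$k$ set.
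\end{abstract}

\section{Introduction}\label{sec:intro}

A prediction helps an online algorithm only if the algorithm still has it when the decision is due. In the multiple-choice secretary problem, $n$ candidates reveal their values in random order, and up to $k$ of them can be accepted, each at its own arrival. Kleinberg~\cite{kleinberg} showed that the best competitive ratio for the total value is $1-\Theta(k^{-1/2})$. Qiao and Zhang~\cite{qiao} reached this order with $O(\log k)$ words of memory.

Fujii and Yoshida~\cite{fujii} supply a predicted value for each candidate in advance. Their algorithm is \emph{perfectly consistent}, meaning that it is optimal when the predictions are exact. Yuan, Cai, Gao, and Tang~\cite{yuan} proved that, suitably tuned, it loses only an $O(\min\{k^{-1/2},\eps\})$ fraction of the optimum, where $\eps$ is the largest relative prediction error. They also observed that most of the predictions can be discarded. It is enough to keep the \emph{shortlist} $P$ of the $k$ best-predicted candidates and the \emph{cutoff} $\tau$, the smallest prediction in $P$.

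The cutoff alone gives perfect consistency, since one can accept every value that reaches it. For the worst-case guarantee, the role of the shortlist is to expose a wrong cutoff in time. \emph{How much of the shortlist does this take?} In particular, can one algorithm have both the consistency of~\cite{yuan} and the memory of~\cite{qiao}?

\paragraph{Our results.}
We determine the trade-off for $n\ge16k$, when the predictions have no tie at the selection boundary and cannot be consulted after arrivals begin. Its natural unit is
\[
\lambda=\log_2(n/k)
\]
bits, which we call one \emph{name}, since describing $P$ takes $k\lambda+O(k)$ bits. Robustness means the worst-case competitive ratio, and loss is one minus robustness. Under perfect consistency, we prove the following.
\begin{itemize}
\item With a free random seed, loss $\delta\in[13/\sqrt k,1/2]$ takes $\Theta(1/\delta)$ names. The leading constant is also determined. For a fixed integer $b$, as $k$ and $n/k$ grow, the best robustness with $b+o(1)$ names tends to $b/(b+1)$.
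\item For $n\ge k^2$ and word-sized values, loss $O(k^{-1/2})$ takes $\Theta(\sqrt k)$ words of total memory. This is quadratically less than storing the shortlist, and it rules out logarithmic memory.
\item For $n\ge k^2$, $k\to\infty$, and fixed $0<\rho<1$, a deterministic summary with robustness $\rho$ takes $(\rho+o(1))k$ names. Thus one random name gives asymptotically the same robustness as $k/2$ deterministic ones.
\end{itemize}
The lower bounds hold for arbitrary encodings of the predictions. At loss $O(k^{-1/2})$, the bound of $\Omega(\sqrt k)$ names persists even if consistency may fail with a small enough constant probability.

Our algorithms do not keep the $O(\eps)$ term of~\cite{yuan}. For real-valued predictions, we show that any loss bound tending to zero with $\eps$ needs as many bits as the whole shortlist. Table~\ref{tab:comparison} lists the upper bounds.

\begin{table}[ht]
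\centering\small
\setlength{\tabcolsep}{4pt}
\begin{tabularx}{\textwidth}{@{}p{0.2\textwidth}Xcl@{}}
\toprule
Work & Kept from predictions & Consistent & Ratio\\
\midrule
\cite{kleinberg,qiao} & Nothing & No & $1-O(k^{-1/2})$\\[3pt]
Yuan et al.~\cite{yuan} & $\tau$ and $k\lambda+O(k)$ bits & Yes & $1-O(\min\{k^{-1/2},\eps\})$\\[3pt]
This paper, randomized & $\tau$ and $b\lambda+O(b+\log\log 2k)$ bits, $b\le\sqrt k$ & Yes & $\frac b{b+1}-O(k^{-1/2})$\\[3pt]
This paper, deterministic & $\tau$ and $b\lambda+O(k+\log\log n)$ bits, $b\le k$ & Yes & $\frac bk-O(k^{-1/2})$\\
\bottomrule
\end{tabularx}
\caption{Information kept and the resulting guarantees.}\label{tab:comparison}
\end{table}

\section{Problem and algorithm}\label{sec:model}

\subsection{Model and summary length}

Throughout, $k\ge2$, $n\ge16k$, and $N=\{1,\ldots,n\}$, so $\lambda\ge4$. Hidden constants are absolute. An input consists of nonnegative values $v_i$ and predictions $\vhat_i$. Let $O$ be a set of $k$ candidates with the largest values, and put $\OPT=v(O)=\sum_{i\in O}v_i$. We assume that the $k$th largest prediction $\tau$ exceeds the next one, so that $P=\{i:\vhat_i\ge\tau\}$. Without this assumption, our algorithms work with one more stored label to break ties.

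A \emph{scheme of length $s$} has two parts, which share a random seed.
\begin{itemize}
\item The \emph{encoder} reads $\vhat$ and outputs a summary $\sigma\in\{0,1\}^s$.
\item The \emph{selector} is given $n,k,\tau$, and $\sigma$. It sees the pairs $(i,v_i)$ in uniformly random order and irrevocably accepts or rejects each on arrival. Its accepted set $A$ has size at most $k$.
\end{itemize}
The input is fixed before the seed and the order are drawn. The seed is not counted in $s$, and computation is unrestricted. Arriving candidates do not carry their predictions.

A scheme has \emph{loss} $\delta$, or \emph{robustness} $1-\delta$, if $\E[v(A)]\ge(1-\delta)\OPT$ for all $v$ and $\vhat$. It is \emph{perfectly consistent} if $A=P$ with probability one whenever $v=\vhat$. A \emph{$t$-random subset} contains each element independently with probability $t$.

\subsection{Algorithm design}

Write $\OPT_q(Z)$ for the largest total value of at most $q$ members of $Z$. Kleinberg's algorithm $\K_q$~\cite{kleinberg}, run with capacity $q\ge1$ on a set $Z$ of known size in random order, guarantees
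\begin{equation}\label{eq:kleinberg}
\E[v(\K_q(Z))]\ge\max\{0,1-5/\sqrt q\}\,\OPT_q(Z).
\end{equation}
We let $\K_0$ accept nobody.

Call a candidate \emph{high} if $v_i\ge\tau$ and \emph{low} otherwise. We borrow the switch to $\K_q$ from Fujii and Yoshida~\cite{fujii}. Our selector cannot follow $P$, so it follows the cutoff and makes spot checks. A \emph{witness set} $W\subseteq P$ consists of candidates that should be high. An \emph{audit set} $G\subseteq N\setminus P$ consists of candidates that should be low.

\begin{center}
\begin{minipage}{0.96\textwidth}
\hrule\vspace{6pt}
\textbf{Algorithm 1. Cutoff with spot checks}\\
\textit{Input:} capacity $k$, cutoff $\tau$, witness set $W$, and audit set $G$.\\
Start with $A=\varnothing$. For each arriving candidate $i$:
\begin{enumerate}
\item If $i$ is high, add it to $A$. Stop if $|A|=k$.
\item If $i$ is a low member of $W$ or a high member of $G$, hand all later arrivals to a fresh copy of $\K_{k-|A|}$.
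\end{enumerate}
\vspace{2pt}\hrule
\end{minipage}
\end{center}

With exact predictions, no check fails and $A=P$ on every order. For the worst-case analysis, we take an integer $b\ge0$ and a rate $\theta$ with
\begin{equation}\label{eq:theta}
4(b+1)/k\le\theta\le1/2.
\end{equation}
The \emph{standard checks} choose $W$ as a uniform $b$-subset of $P$, and place the members of $N\setminus P$ in $G$ pairwise independently with probability $\theta$.

\subsection{Main guarantees}

\begin{theorem}\label{thm:main}
For $13/\sqrt k\le\delta\le1/2$, the minimum length of a perfectly consistent scheme with loss $\delta$ is $\Theta(\lambda/\delta)$.
\end{theorem}

We derive this from two more precise bounds.

\begin{theorem}\label{thm:upper}
For every integer $0\le b\le\sqrt k$ and every $0<\zeta\le1/4$, there is a perfectly consistent scheme of length $b\lambda+O(b+\log_2\log_2(1/\zeta))$ with loss
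\[
\frac1{b+1}+\frac{11}{\sqrt k}+\zeta.
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $p=k/(n-1)$. If a perfectly consistent scheme has length $s$ and loss $\delta$, then
\[
\delta\ge\frac{1-p}{\beta+1},\qquad\text{where }\ \beta=\frac{s+1}{\log_2(1/p)}.
\]
\end{theorem}

Fix $b$, let $k$ and $n/k$ tend to infinity, and take $\zeta=1/\lambda$. The two theorems show that length $(b+o(1))\lambda$ permits robustness $b/(b+1)-o(1)$, and no more than $b/(b+1)+o(1)$.

The next statement charges for all memory, including stored random bits.

\begin{corollary}\label{cor:memory}
Suppose also that $n\ge k^2$ and that values and predictions fit in words of $\Theta(\log n)$ bits. Consider perfectly consistent algorithms that preprocess the predictions freely but cannot reread them once arrivals begin. Loss $O(1/\sqrt k)$ is attainable with $O(\sqrt k)$ words of memory during the arrivals. Loss $C/\sqrt k\le1/2$ requires $\Omega(\sqrt k/C)$ words.
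\end{corollary}

Sections~\ref{sec:setup}--\ref{sec:mainproof} prove these statements. Section~\ref{sec:extensions} treats deterministic summaries, imperfect consistency, and error-dependent guarantees.

\section{Proof overview and the cost of switching}\label{sec:setup}

Let $H$ be the set of high candidates, and suppose its size differs from $k$ by $m$. Following the cutoff for a fraction $t$ of the stream makes about $mt$ wrong decisions. A check fails after a fraction of order $k/(bm)$. The number of wrong decisions should therefore be of order $k/b$, whatever $m$ is. The proof proceeds as follows.
\begin{enumerate}
\item Express the loss through the wrong decisions made before the switch.
\item Bound it using witnesses when $|H|\le k$ and audits when $|H|>k$.
\item Show that no summary of the same length can expose a wrong cutoff much sooner.
\end{enumerate}

\paragraph{The first phase.}
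For later use, consider any selector that accepts exactly the high candidates up to a stopping time and then runs $\K_q$ with its $q$ unused slots. The stopping time is no later than the $k$th high arrival. Let $S$ be the set of candidates seen in the first phase, including the one that ends it, and define
\[
Z=N\setminus S,\qquad z=|O\cap Z|,\qquad w=|(H\setminus O)\cap S|.
\]
Thus $w$ counts slots spent outside the optimum. For $i\in O$, let $R_i$ be its arrival position within $O$, counted from the end. Each $R_i$ is uniform on $\{1,\ldots,k\}$.

We have $q=k-|H\cap S|\ge z-w$. The sets $H$ and $O$ are nested. If $H\subseteq O$, then $w=0$, and if $O\subseteq H$, then $q=z-w$. In both cases $w\le z$, so
\begin{equation}\label{eq:late}
R_i\le w\quad\Longrightarrow\quad i\in Z.
\end{equation}
Given the history $\mathcal H$ of the first phase, $Z$ arrives in uniform order. Hence
\begin{equation}\label{eq:conditional}
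\Prob(R_i\le w\mid\mathcal H)=\ind_{\{i\in Z\}}\,w/z,
\end{equation}
where the right side is zero if $z=0$.

\begin{lemma}\label{lem:switch}
Every such selector satisfies
\[
\OPT-\E[v(A)]\le\sum_{i\in O\setminus H}v_i\Prob(i\in S)+\sum_{i\in O}v_i\Prob(R_i\le w)+\frac{10}{\sqrt k}\OPT.
\]
\end{lemma}
\begin{proof}
The members of $O$ missed in the first phase are those in $(O\setminus H)\cap S$, which gives the first sum. Suppose $z\ge1$ and put $y=z-w$. Since $0\le y\le\min\{q,z\}$, we have $\OPT_q(Z)\ge(y/z)v(O\cap Z)$. By~\eqref{eq:kleinberg}, the conditional expected value of the fallback is at least
\[
\frac{y-5\sqrt y}{z}\,v(O\cap Z)\ge\left(1-\frac wz-\frac5{\sqrt z}\right)v(O\cap Z).
\]
By~\eqref{eq:conditional}, the term $w/z$ contributes the second sum. Finally, $i\in O\cap Z$ implies $R_i\le z$, so
\[
\E\big[\ind_{\{i\in Z\}}/\sqrt z\big]\le\E\big[R_i^{-1/2}\big]\le2/\sqrt k.
\]
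This gives the last term.
\end{proof}

\section{Few high candidates: $|H|\le k$}\label{sec:few}

In this case no slot is wasted, but the first phase may reject optimal candidates.

\begin{lemma}\label{lem:few}
If $|H|\le k$, Algorithm~1 with the standard checks satisfies
\[
\E[v(A)]\ge\left(1-\frac1{b+1}-\frac{11}{\sqrt k}\right)\OPT.
\]
\end{lemma}
\begin{proof}
Write $|H|=k-m$. Since $w=0$, the second sum in Lemma~\ref{lem:switch} vanishes. If $m=0$, so does the first.

Otherwise, fix $i\in O\setminus H$. At least $m$ members of $P$ are low. Fix $m-1$ of them other than $i$, and let $X$ count the witnesses among these. To lie in $S$, candidate $i$ must precede all $X$ of them. Vandermonde's identity gives
\begin{align*}
\Prob(i\in S)\le\E\frac1{X+1}
&=\frac1{m\binom kb}\sum_{x\ge0}\binom m{x+1}\binom{k-m+1}{b-x}\\
&\le\frac{\binom{k+1}{b+1}}{m\binom kb}=\frac{k+1}{m(b+1)}.
\end{align*}
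The set $O\setminus H$ consists of the $m$ least valuable members of $O$, so
\begin{equation}\label{eq:lowvalue}
v(O\setminus H)\le(m/k)\OPT.
\end{equation}
The first sum is therefore at most $(1/(b+1)+1/k)\OPT$, and Lemma~\ref{lem:switch} completes the proof.
\end{proof}

\section{Many high candidates: $|H|>k$}\label{sec:many}

Now $O\subseteq H$, and we must bound $\Prob(R_i\le w)$. These probabilities sum to $\E[w]$ over $i\in O$. We need a bound for each one, because a single candidate may carry most of $\OPT$.

Condition on $W$ and $G$, and let $M=(W\setminus H)\cup(G\cap H)$. The first phase ends at the first arrival from $M$ or the $k$th arrival from $H$, whichever is earlier.

\begin{lemma}\label{lem:symmetry}
If $|H|>k$, then for every fixed $M$ and every $i\in O$,
\[
\Prob(R_i\le w)\le\frac2{k+1}\sum_{j\in H\setminus O}\frac1{1+|M\setminus\{i,j\}|}.
\]
\end{lemma}
\begin{proof}
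Run the first phase on the same order with $M^+=M\cup\{i\}$ and with $M^-=M\setminus\{i\}$. Let $w^+\le w^-$ be the numbers of wasted slots. The runs agree until $i$ arrives. By~\eqref{eq:late}, the events $R_i\le w^+$ and $R_i\le w^-$ each require the phase to end before then, so these events coincide. Their probability $a$ is the quantity to be bounded.

In the first run, the members of $O\cap M^+$ are exchangeable, and exactly $w^+$ members $\ell$ of $O$ have $R_\ell\le w^+$. Thus $|O\cap M^+|\,a\le\E[w^+]$. The same argument in the second run gives $|O\setminus M^-|\,a\le\E[w^-]$. The two set sizes add up to $k+1$, so $(k+1)a\le2\E[w^-]$.

A candidate $j\in H\setminus O$ is counted in $w^-$ only if it precedes all of $M\setminus\{i,j\}$. Summing these probabilities proves the lemma.
\end{proof}

\begin{lemma}\label{lem:many}
If $|H|>k$, Algorithm~1 with the standard checks satisfies
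\[
\E[v(A)]\ge\left(1-\frac1{b+1}-\frac{10}{\sqrt k}\right)\OPT.
\]
\end{lemma}
\begin{proof}
Write $|H|=k+m$, so $|H\setminus P|\ge m$. For fixed $i,j$, the variable $X=|(G\cap H)\setminus\{i,j\}|$ is at most $|M\setminus\{i,j\}|$. It has mean $\mu\ge\theta(m-2)$ and, by pairwise independence, variance at most $\mu$. Taking expectations in the identity
\[
\frac1{X+1}=\frac1{\mu+1}-\frac{X-\mu}{(\mu+1)^2}+\frac{(X-\mu)^2}{(\mu+1)^2(X+1)}
\]
gives $\E[1/(X+1)]\le2/(\mu+1)\le2/(\theta m)$, where we used $\theta\le1/2$.

The sum in Lemma~\ref{lem:symmetry} has $m$ terms. Averaging over the checks and using~\eqref{eq:theta}, we get $\Prob(R_i\le w)\le4/(\theta k)\le1/(b+1)$. Now apply Lemma~\ref{lem:switch}, whose first sum is empty.
\end{proof}

\section{Lower bounding the summary length}\label{sec:lower}

A perfectly consistent algorithm must obey the predictions while they could still be exact. This observation drives the single-choice lower bounds in~\cite{fujii,chen}. In our model, the selector must obey \emph{every} prediction vector that fits its summary and its observations. We show that one such vector is likely to survive for a long time.

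We use a classical inequality for increasing events~\cite[Theorem~2.38]{grimmett} and include its short proof. For a family $\mathcal U$ of subsets of a finite set, let $\mu_t(\mathcal U)$ be the probability that a $t$-random subset belongs to $\mathcal U$.

\begin{lemma}\label{lem:upset}
If $\mathcal U$ is closed under taking supersets, $0<p<1$, and $t=p^\nu$ with $0<\nu\le1$, then $\mu_t(\mathcal U)\ge\mu_p(\mathcal U)^\nu$.
\end{lemma}
\begin{proof}
Induct on the size of the ground set, the empty case being immediate. Let $x\le y$ be the $\mu_p$-probabilities of $\mathcal U$ given that a fixed element is absent and present, respectively. By induction, $\mu_t(\mathcal U)\ge(1-t)x^\nu+ty^\nu$. Increments of a concave function decrease, so
\[
(py+(1-p)x)^\nu-(py)^\nu\le x^\nu-(px)^\nu=(1-t)x^\nu.
\]
Since $(py)^\nu=ty^\nu$, the claim follows.
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
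Fix a candidate $d$, the \emph{decoy}, and let $U=N\setminus\{d\}$. For each $k$-set $P\subseteq U$, let $\vhat^P$ equal $2$ on $P$, $1$ on $d$, and $0$ elsewhere. All these vectors have cutoff $2$. The true values are $v_d=1$ and $v_i=0$ on $U$. It suffices to bound the probability of rejecting $d$ from below when $P$ is uniform.

There are finitely many sets and orders. Hence, for almost every seed, the scheme selects $P$ on the exact input $\vhat^P$ for all $P$ and all orders. Fix such a seed. Let $\mathcal F_\sigma$ be the family of sets $P$ with summary $\sigma$, let $\alpha_\sigma$ be its fraction of all $k$-subsets of $U$, and let $\mathcal U_\sigma$ consist of the supersets of its members.

Suppose the summary is $\sigma$ and the candidates arriving after $d$ contain some $P'\in\mathcal F_\sigma$. Up to and including $d$, the selector sees the same data as on the exact input $\vhat^{P'}$. It therefore rejects $d$.

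Generate the order by independent uniform times in $[0,1]$. If $d$ arrives at time $1-t$, the later candidates form a $t$-random subset of $U$. Thus $d$ is rejected with probability at least
\begin{equation}\label{eq:reject}
\int_0^1\sum_\sigma\alpha_\sigma\,\mu_t(\mathcal U_\sigma)\,dt.
\end{equation}

An integer mean of a binomial distribution is also its median~\cite{kaas}. So a $p$-random subset of $U$ has at least $k$ elements with probability at least $1/2$. On that event, a uniform $k$-subset of it is a uniform $k$-subset of $U$. It follows that $\mu_p(\mathcal U_\sigma)\ge\alpha_\sigma/2$.

For $t=p^\nu$ with $0<\nu\le1$, Lemma~\ref{lem:upset} and convexity over the $2^s$ summaries give
\[
\sum_\sigma\alpha_\sigma\,\mu_t(\mathcal U_\sigma)\ge2^{-\nu}\sum_\sigma\alpha_\sigma^{1+\nu}\ge2^{-(s+1)\nu}=t^\beta.
\]
Therefore~\eqref{eq:reject} is at least $\int_p^1t^\beta\,dt\ge(1-p)/(\beta+1)$. Averaging over the seed proves the theorem.
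\end{proof}

\section{Completing the main proofs}\label{sec:mainproof}

It remains to encode the checks. We use the device of H{\aa}stad and Wigderson~\cite{hastad}, which transmits the position of the first suitable entry in a shared random list.

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
For $k\le121$, the stated loss exceeds one, and Algorithm~1 with $W=G=\varnothing$ suffices. Otherwise, $\theta=4(b+1)/k$ satisfies~\eqref{eq:theta}.

Let the seed list independent pairs $(W,G)$, where $W$ is a uniform $b$-subset of $N$ and $G$ is an independent $\theta$-random subset of $N$. Call a pair \emph{valid} if $W\subseteq P$ and $G\cap P=\varnothing$. This has probability
\[
\alpha=\frac{\binom kb}{\binom nb}(1-\theta)^k\ge\left(\frac k{2n}\right)^be^{-8(b+1)}.
\]
The encoder sends the index of the first valid pair among the first $\lceil\alpha^{-1}\ln(1/\zeta)\rceil$. If there is none, it sends a symbol meaning $W=G=\varnothing$. The length is as claimed, and the scheme is perfectly consistent in both cases.

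The search fails with probability at most $\zeta$. Conditional on success, the chosen pair is distributed as the standard checks. Lemmas~\ref{lem:few} and~\ref{lem:many} give the loss bound.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:memory}}

\begin{proof}[of Theorem~\ref{thm:main}]
Theorem~\ref{thm:upper} with $b=\lfloor13/\delta\rfloor\le\sqrt k$ and $\zeta=\delta/13$ gives length $O(\lambda/\delta)$ and loss at most $\delta/13+11\delta/13+\delta/13$.

Conversely, $p\le1/15$ and $\log_2(1/p)\ge\lambda-1\ge3\lambda/4$. For any $0<\delta\le1/2$, Theorem~\ref{thm:lower} gives $\beta\ge14/(15\delta)-1\ge13/(30\delta)$. Hence $s+1\ge13\lambda/(40\delta)$. Since $\lambda/\delta\ge8$,
\begin{equation}\label{eq:length}
s\ge\lambda/(5\delta),
\end{equation}
as required.
\end{proof}

\begin{proof}[of Corollary~\ref{cor:memory}]
The memory contents just before the first arrival form a summary. The proof of Theorem~\ref{thm:lower} uses only the values $0,1,2$, and $\lambda\ge\frac12\log_2n$. So~\eqref{eq:length} gives the lower bound.

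For the upper bound, assume $k>121$, take $b=\lfloor\sqrt k\rfloor$, and store $W$ explicitly. Let $B\in[n,2n)$ be a power of two. Store a pairwise independent uniform hash function $h:N\to\{1,\ldots,B\}$ in $O(1)$ words. Obtain $\theta$ by rounding $4(b+1)/k$ up to a multiple of $1/B$, and set
\[
G_0=\{i:h(i)\le\theta B\},\qquad G=G_0\setminus P.
\]
These are standard checks, and storing $P\cap G_0$ allows membership tests for $G$. If $|P\cap G_0|>2\theta k$, use $G=\varnothing$ instead. By Chebyshev's inequality, this changes the run with probability at most $1/(\theta k)\le1/\sqrt k$.

Finally, replace $\K_q$ by the algorithm of Qiao and Zhang~\cite[Theorem~1]{qiao}, with ties broken by label. It uses $O(\log k)$ words and satisfies~\eqref{eq:kleinberg} with another absolute constant in place of $5$. Only the constant in Lemma~\ref{lem:switch} changes, and the total memory is $O(\sqrt k)$ words.
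\end{proof}

\section{Extensions: Changing the requirements}\label{sec:extensions}

\subsection{Deterministic summaries}

Suppose the encoder ignores the seed, while the selector may still randomize. The input can then be chosen to pass the checks that the summary describes.

\begin{theorem}\label{thm:det}
Let $0\le\rho\le1$. Every perfectly consistent scheme with a deterministic encoder and robustness $\rho$ has length at least
\[
\rho k\lambda-O(k\log\log n).
\]
There is such a scheme with robustness $\rho-O(1/\sqrt k)$ and length at most $\rho k\lambda+O(k+\log\log n)$.
\end{theorem}

For $n\ge k^2$, $k\to\infty$, and fixed $0<\rho<1$, the optimal length is thus $(\rho+o(1))\log_2\binom nk$.

The lower bound uses the spread lemma~\cite{alwz,fknp}, in the form given in~\cite[Theorem~1.2]{mnsz}. A random set $F$ is \emph{$\kappa$-spread} if $\Prob(T\subseteq F)\le\kappa^{-|T|}$ for every $T$. The lemma provides an absolute constant $C_0\ge1$ with the following property. If $F$ is $\kappa$-spread and $|F|\le k$, then for $t\ge C_0(\log_2k)/\kappa$, a $t$-random set contains a member of the support of $F$ with probability at least $0.9$.

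\begin{proof}
\emph{Lower bound.} Fix a set $D$ of $k$ decoys, and put $U=N\setminus D$ and $u=n-k$. For a $k$-set $P\subseteq U$, let $\vhat^P$ equal $1+1/\lambda$ on $P$, $1$ on $D$, and $0$ elsewhere. Some summary is shared by a family $\mathcal F$ of at least $2^{-s}\binom uk$ sets $P$.

Set $\kappa=C_0\lambda\log_2k$. As is usual with the spread lemma, take an inclusion-maximal set $Q$ that lies in at least a $\kappa^{-|Q|}$ fraction of the members of $\mathcal F$. At most a $(k/u)^{|Q|}$ fraction of all $k$-subsets of $U$ contain $Q$. Since $|Q|\le k$, this gives
\begin{equation}\label{eq:core}
s\ge|Q|\log_2\frac u{k\kappa}\ge|Q|\lambda-O(k\log\log n).
\end{equation}
By maximality, $P'\setminus Q$ is $\kappa$-spread when $P'$ is uniform among the members of $\mathcal F$ containing $Q$. A $t$-random set can be coupled to contain $\lfloor t\lambda\rfloor$ independent $(1/\lambda)$-random sets. So the probability that it contains no such $P'\setminus Q$ is at most $10^{-\lfloor t\lambda\rfloor}$.

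Use any predictions $\vhat^P$ with $P\in\mathcal F$. Let the true values be $1+1/\lambda$ on $Q$, $1$ on $D$, and $0$ elsewhere. If some $P'\setminus Q$ arrives entirely after a given decoy, the observations through that decoy agree with the exact input $\vhat^{P'}$, and the decoy is rejected. Each decoy is therefore accepted with probability at most $\int_0^110^{-\lfloor t\lambda\rfloor}dt\le2/\lambda$. As $\OPT\ge k$,
\[
\rho k\le(1+1/\lambda)|Q|+2k/\lambda\le|Q|+3k/\lambda.
\]
Substituting into~\eqref{eq:core} proves the bound.

\emph{Upper bound.} Store any $b=\lfloor\rho k\rfloor$ members of $P$ as witnesses, using $\lceil\log_2\binom nb\rceil\le b\lambda+O(k)$ bits. Also store a map $h:N\to\{1,\ldots,k\}$ that is injective on $P$. This takes $O(k+\log\log n)$ bits by the standard perfect-hashing argument~\cite{fredman}. Indeed, a random map works with probability $k!/k^k\ge e^{-k}$, so some fixed list of $\lceil e^kk\ln n\rceil$ maps serves every $P$.

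The selector accepts high candidates until its slots are full, a witness is low, or two high candidates have collided under $h$. It then runs $\K_q$. This is perfectly consistent, and Lemma~\ref{lem:switch} applies.

Suppose $|H|=k-m\le k$. Then $w=0$, and at least $x=m-(k-b)$ witnesses are low. Hence $\Prob(i\in S)\le1/\max\{1,x\}$ for each $i$. By~\eqref{eq:lowvalue}, the first sum in Lemma~\ref{lem:switch} is at most
\[
\frac{x+k-b}{k\max\{1,x\}}\OPT\le\frac{k-b+1}k\OPT\le\left(1-\rho+\frac2k\right)\OPT.
\]

Suppose next that $|H|=k+m>k$. It suffices to show that $\Prob(R_i\le w)=O(1/\sqrt k)$ for $i\in O$. Put $X=|H\cap S|$. Then $w\le\min\{m,X\}$ and $z\ge k-X$, so~\eqref{eq:conditional} gives
\begin{equation}\label{eq:collision}
\Prob(R_i\le w)\le2\E[w]/k+\Prob(X>k/2).
\end{equation}
For $m'\ge1$, any $k+m'$ candidates include $y\ge m'/2$ disjoint pairs that collide under $h$. Give these candidates independent uniform arrival times. A given one arrives no later than their first collision with probability at most $\int_0^1(1-t^2)^{y-1}dt=O(1/\sqrt{m'})$. There are three cases.
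\begin{itemize}
\item If $m\le\sqrt k$, then $\Prob(R_i\le w)\le\Prob(R_i\le m)\le1/\sqrt k$.
\item If $\sqrt k<m\le k$, the collision estimate for $H$ gives $\E[w]=O(\sqrt m)$. The event $X>k/2$ requires that no pair has arrived by time $1/8$, or that more than $k/2$ of the at most $2k$ high candidates have. These events have probability at most $(63/64)^{m/2}$ and, by Chebyshev's inequality, $4/k$. Apply~\eqref{eq:collision}.
\item If $m>k$, condition on the set of the first $2k$ high arrivals, whose order remains uniform. The collision estimate gives $\E[X]=O(\sqrt k)$, and the right side of~\eqref{eq:collision} is at most $4\E[X]/k$.
\end{itemize}
Each case gives the required bound.
\end{proof}

\subsection{Consistency with a small failure probability}

Theorem~\ref{thm:lower} uses consistency on every order. The next result does not. For loss $C/\sqrt k$ and large $k$, it applies at a constant failure probability that depends only on $C$.

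\begin{theorem}\label{thm:failure}
Let $\Lambda\ge45$ and $1/k\le\delta\le\frac1{264}\min\{1,\sqrt{\Lambda/k}\}$. Suppose a scheme has loss $\delta$ and satisfies $\Prob(A\ne P)\le e^{-\Lambda}$ whenever $v=\vhat$. Then its length is $\Omega(\lambda/\delta)$.
\end{theorem}

We first bound what a summary reveals about a random nonmember of a set. This is a strong data-processing inequality. All divergences use natural logarithms.

\begin{lemma}\label{lem:info}
Let $F$ be a uniform $k'$-subset of a set $V$, where $0\le k'\le k$ and $|V|>ek$. Let $\sigma$ be a function of $F$ with at most $2^s$ values. Given $F$, let $\xi$ be uniform in $V\setminus F$. Then
\[
\E_\sigma\KL\big(\operatorname{Law}(\xi\mid\sigma)\,\big\|\,\operatorname{Unif}(V)\big)\le\frac{s\ln2}{|V|\,(\ln(|V|/k)-1)}.
\]
\end{lemma}
\begin{proof}
The case $k'=0$ is immediate. Otherwise put $p=k'/|V|$. Fix a value of $\sigma$ with probability $\alpha>0$, and let $\pi_x=\Prob(x\in F\mid\sigma)$. The numbers $\pi_x/p$ have average one, so Maclaurin's inequality gives $\E\prod_{x\in F}(\pi_x/p)\le1$ for unconditioned $F$. The same expectation conditional on $\sigma$ is at most $1/\alpha$. By Jensen's inequality,
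\begin{equation}\label{eq:marginals}
\sum_x\pi_x\ln(\pi_x/p)\le\ln(1/\alpha).
\end{equation}

Let $\phi(a,c)=a\ln(a/c)-a+c$, and consider
\[
g(\pi)=(1-p)\,\phi(\pi,p)-\phi(1,p)\,\phi(1-\pi,1-p).
\]
We have $g(p)=g'(p)=g(1)=0$. The second derivative $(1-p)/\pi-\phi(1,p)/(1-\pi)$ changes sign once, from positive to negative, at some point $\pi_0$. Necessarily $p<\pi_0$, since otherwise $g(1)<0$. Thus $g\ge0$ on $[0,\pi_0]$ by convexity, and on $[\pi_0,1]$ by concavity.

Since $\sum_x(\pi_x-p)=0$, the divergence for this $\sigma$ equals
\[
\frac{\sum_x\phi(1-\pi_x,1-p)}{|V|(1-p)}\le\frac{\sum_x\phi(\pi_x,p)}{|V|\,\phi(1,p)}\le\frac{\ln(1/\alpha)}{|V|\,\phi(1,p)},
\]
by $g\ge0$ and~\eqref{eq:marginals}. Finally, $\E_\sigma\ln(1/\alpha)\le s\ln2$ and $\phi(1,p)\ge\ln(|V|/k)-1$.
\end{proof}

\begin{proof}[of Theorem~\ref{thm:failure}]
Put $d=\lfloor32\delta k\rfloor+1$ and $\gamma=d/k$. Then $32\delta<\gamma\le33\delta$, so $\gamma\le1/8$ and $\gamma^2k\le\Lambda/64$. Fix a set $D$ of $d$ decoys, and let $U=N\setminus D$, $u=|U|\ge15n/16$, and $L=\lfloor u/4\rfloor$. Draw a uniform $k$-set $P\subseteq U$. Predict $2$ on $P$, $1$ on $D$, and $0$ elsewhere.

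In experiment $0$, the predictions are exact. In experiment $1$, each member of $U$ is independently \emph{erased} with probability $\gamma$, meaning that its true value is set to zero. The \emph{opening} consists of all arrivals before the $(L+1)$st member of $U$. Let $\mathcal E$ be the event that a decoy is accepted in the opening. Then $\Prob_0(\mathcal E)\le e^{-\Lambda}$.

\emph{Step 1: robustness makes $\mathcal E$ likely.} In experiment $1$, at least $d$ members of $P$ are erased with probability at least $1/2$, by the binomial median bound. In that case at most $k$ values are positive, and each rejected decoy costs one. Independently, each decoy lies in the opening with probability $(L+1)/(u+1)\ge1/4$. Since $\OPT\le2k$,
\[
d\big(1/8-\Prob_1(\mathcal E)\big)\le2k\delta<d/16.
\]
Hence $\Prob_1(\mathcal E)>1/16$.

\emph{Step 2: a hybrid experiment.} Let $Y_2$ and $Y_0$ be the sets of candidates with values $2$ and $0$ in the opening. The \emph{view} consists of the seed, $\sigma$, $Y_2$, and $Y_0$. Given the view, these $L$ candidates are uniformly ordered, and the decoys are interleaved in the same way in both experiments. So the conditional probability of $\mathcal E$ is one function $f$ of the view.

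In experiment $1$, let $j=|Y_2|$ and let $r$ count the erased candidates in the opening. The pair $(j,r)$ is independent of $P$ and the seed, and $\E[r]\le\gamma u/4$. Given $(P,j,r)$, the two sets can be generated by uniform draws without replacement:
\begin{enumerate}
\item Draw $j$ members of $P$ to form $Y_2$.
\item Draw $L-j-r$ members of $U\setminus P$ and place them in $Y_0$.
\item Draw $r$ unused members of $U$ and place them in $Y_0$.
\end{enumerate}
The hybrid experiment $*$ is identical, except that the last $r$ draws also avoid $P$.

\emph{Step 3: comparison with experiment $0$.} Given $j$, the view has the same law in experiments $*$ and $0$. The divergence between the views is thus the divergence between the laws of $j$.

In experiment $0$, $j$ is hypergeometric, and hence is distributed as a sum of independent Bernoulli variables~\cite{vatutin}. Their parameters $p_\ell$ are below one because $\Prob_0(j=0)>0$. In the hybrid, erasure replaces $p_\ell$ by $(1-\gamma)p_\ell$. Data processing and the bound $\KL\le\chi^2$ for each Bernoulli variable give
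\begin{align*}
\KL(\mathrm{view}_*\,\|\,\mathrm{view}_0)
&\le\gamma^2\sum_\ell\frac{p_\ell}{1-p_\ell}
=\gamma^2\,\frac{\Prob_0(j=1)}{\Prob_0(j=0)}\\
&=\frac{\gamma^2kL}{u-k-L+1}\le\gamma^2k\le\frac\Lambda{64}.
\end{align*}
Since $\E_0f\le e^{-\Lambda}$, data processing also bounds this divergence below by $\Lambda\,\E_*f-\ln2$. Therefore $\E_*f\le1/64+(\ln2)/45\le1/32$.

\emph{Step 4: comparison with experiment $1$.} Reveal the seed, $j$, $r$, $\sigma$, and then the draws in order. Only the last $r$ draws contribute to the chain rule for divergence.

Consider one of them, and let $V$ be the set of unused members of $U$. In experiment $1$, the draw is uniform on $V$. In the hybrid, condition on everything revealed so far except $\sigma$. Then $P\setminus Y_2$ is a uniform $(k-j)$-subset of $V$, it determines $\sigma$, and the draw is uniform on its complement. So Lemma~\ref{lem:info} applies.

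Here $|V|\ge3u/4\ge45n/64$. Since $n\ge16k$, this implies $\ln(|V|/k)-1\ge\frac12\ln(n/k)$. Each draw thus contributes at most $8s/(3u\lambda)$, and
\[
\KL(\mathrm{view}_*\,\|\,\mathrm{view}_1)\le\E[r]\,\frac{8s}{3u\lambda}\le\frac{2\gamma s}{3\lambda}.
\]
Steps 1 and 3 give $\E_1f-\E_*f\ge1/32$. By Pinsker's inequality, the left side is at least $2/32^2$. Hence $s\ge3\lambda/(1024\gamma)=\Omega(\lambda/\delta)$.
\end{proof}

\subsection{Error-dependent guarantees}

For positive values, let $\eps=\max_i|\vhat_i-v_i|/v_i$. Storing $P$ suffices for loss $O(\eps)$~\cite{fujii,yuan}. With real-valued predictions, no shorter summary does.

\begin{proposition}\label{prop:smooth}
Suppose $\psi(0)=0$ and $\psi(x)\to0$ as $x\to0$. If a scheme of length $s$ satisfies $\E[v(A)]\ge(1-\psi(\eps))\OPT$ on all positive real inputs, then $s\ge\log_2\binom nk$.
\end{proposition}
\begin{proof}
Let $J=2^{s\binom nk}+1$. We will choose $1/2=x_1>\cdots>x_J>0$. Let $\vhat^{P,a}$ equal $1$ on the $k$-set $P$ and $1-x_a$ elsewhere. Consider two requirements on the seed.
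\begin{enumerate}
\item On the summary of $\vhat^{P,c}$, a first arrival $i\notin P$ of value $1-x_c$ is rejected.
\item For $a<c$, on the summary of $\vhat^{P,a}$, a first arrival $i\in P$ of value $1-x_c$ is accepted.
\end{enumerate}
The first holds almost surely because $\psi(0)=0$. For the second, let the true values agree with $\vhat^{P,a}$ except that $v_i=1-x_c$. Rejecting $i$ costs at least $x_a-x_c$. Since $i$ arrives first with probability $1/n$ and $\OPT\le k$, the requirement fails with probability at most
\[
nk\,\psi\big(x_c/(1-x_c)\big)\big/(x_a-x_c).
\]
Choose $x_2,\ldots,x_J$ in turn, so small that these bounds sum to less than one over all $a,c,P,i$. Some seed then meets all the requirements.

For this seed, two indices $a<c$ induce the same map from sets $P$ to summaries, by the choice of $J$. On the summary of $P$, a first arrival $(i,1-x_c)$ is accepted exactly when $i\in P$. The map is therefore injective.
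\end{proof}

This proof uses unbounded precision. We have not determined the length needed for loss $O(\min\{k^{-1/2},\eps\})$ with word-sized values. We have also not determined the optimal deterministic length when $n=O(k)$, where the lower bound in Theorem~\ref{thm:det} is vacuous.

\section{Related work}\label{sec:related}

\paragraph{Secretary selection and memory.}
The algorithms of Kleinberg~\cite{kleinberg} and Qiao and Zhang~\cite{qiao} are our fallbacks. Qiao and Zhang also use $O(\sqrt k)$ words for a different task, finding the $k$th largest element of a random-order stream. That task does not explain our lower bound, which allows the selector unlimited memory for the stream and restricts only its knowledge of the predictions.

\paragraph{Predictions for secretary problems.}
The prediction model and the switching template are due to Fujii and Yoshida~\cite{fujii}. Beyhaghi, He, and Musco~\cite{beyhaghi} carry the template to matroid, knapsack, and matching constraints. Our starting point is the cutoff rule of Yuan et al.~\cite{yuan}. Algorithm~1 applies their test, with zero tolerance, to a sample of the candidates. Their analysis switches at the first erroneous candidate, while ours must allow many errors to pass unnoticed.

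The closest question we know of is that of Chen and Tang~\cite{chen}. For a single selection, they show that the top two predicted values and identities give the optimal robustness under perfect consistency, and that the top one does not. We consider $k$ selections and arbitrary encodings.

\paragraph{Short untrusted advice.}
Angelopoulos et al.~\cite{angelopoulos} study online algorithms with bounded advice that an adversary may corrupt. Antoniadis et al.~\cite{antoniadis} study paging with one predicted bit per request. Our deterministic setting is close to untrusted advice, since the input may depend on the summary. Theorems~\ref{thm:upper} and~\ref{thm:det} measure what the algorithm gains by making its own random summary of an untrusted prediction.

\paragraph{Set disjointness.}
Exposing a low shortlisted candidate amounts to showing that the small set $P$ meets the large set of low arrivals. This is a one-way, gapped relative of lopsided set disjointness~\cite{miltersen,patrascu}, for which counting and information arguments are standard. Inequality~\eqref{eq:marginals} is the uniform case of entropic independence~\cite{anari}.

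\section*{AI Disclosure}
This manuscript, including its proofs, was produced by an AI system.

\end{document}
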